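# Grouping predictors before their interactions can be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit ANOVA network of a regression joins two predictors by an edge whose weight is the variance explained by their interaction. When $p$ predictors interact densely, order $p^2$ observations are needed to estimate an edge. This paper shows that groups of predictors can be found at the scale $p^{3/2}$, and determines the exact limits in block models.

The main result is an equivalence theorem for Gaussian random-effects regression with bounded covariance kernel and non-degenerate noise. Below the sample size needed for prediction, for every prior and every covariate distribution, $n$ observations carry the same mutual information as one observation of the kernel in white noise at signal-to-noise ratio $\binom n2$, up to an explicit error. This error is of lower order for dense, standardized interaction networks.

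For independent balanced two-level factors and any sub-exponential response, the minimax risk for the network in cut norm is of order $\min\{1,\,p^{3/2}/n+\sqrt{p/n}\}$. For the same factors and Gaussian effects with a block variance profile, we find the sharp threshold for partial recovery of two symmetric groups, and the sharp threshold for exact recovery of any fixed number of groups. The latter is attained in polynomial time. We also find the sharp threshold for grouping by degree centrality.

## 1. Introduction

In studies with many categorical features, a response may depend on a great number of small interactions. Genetic markers in a common pathway are a typical example. The scientific question is often which features act together, and the size of any one interaction is of little interest.

Park, Vidyashankar and McElroy (2024) approach such questions through an *implicit network*. Its vertices are the predictors, and its edge weights describe their association with the response. Predictors are grouped by network-wide metrics (NWM), such as degree centrality. For categorical predictors, the proposed weight is the share of the total sum of squares due to an interaction. No theory is given for these weights. For the other weights, the consistency results treat a fixed network in which every edge is estimated consistently. Fusion methods (Ke, Fan and Wu 2015; Behdin et al. 2026) likewise find groups by estimating the coefficients that define them.

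A network-wide metric pools many edges, and this raises a question. Can the groups be found from a sample that reveals almost nothing about any single edge? If so, how large must the sample be, and is degree centrality the right way to use it?

Some summaries of a regression are known to need fewer observations than there are coefficients. Dicker (2014) and Kong and Valiant (2018) show this for the explained variance, using products of responses in the manner of Haseman and Elston (1972). Fan et al. (2026) show it for the distribution of i.i.d. coefficients. These summaries do not assign predictors to groups. Bogdanov and Wang (2020) learn partitions of variables from function values at chosen inputs.

For an observed network, much more is known. Its mutual information agrees with that of a Gaussian model, and this yields exact limits for clustering (Lesieur, Krzakala and Zdeborová 2015; Deshpande, Abbe and Montanari 2017; Guionnet et al. 2022). Those results require conditionally independent observations of the edges. An implicit network has no such observations, since all its estimated weights come from the same $n\ll p^2$ responses.

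We make three contributions.

First, for independent balanced two-level factors and any sub-exponential response, we find the minimax rate for the network in cut norm. All cuts can be estimated together when $n\gg p^{3/2}$, and not otherwise. No sparsity or regression model is assumed.

Second, and mainly, we prove an equivalence theorem for Gaussian random-effects models with bounded kernels and non-degenerate noise. Up to an explicit error, a sample too small for prediction is worth $\binom n2$ independent Gaussian observations of the covariance kernel. The prior and the covariate distribution are arbitrary. The theorem transfers mutual information and quadratic Bayes risk from Gaussian network models to regression.

Third, we obtain sharp thresholds for block models. Suppose, for example, that balanced two-level factors form two equally likely groups, with Gaussian interactions of equal variance inside the groups and none between them. If the interactions explain a fraction $h<1$ of the variance, then partial and exact recovery become possible at
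$$
n=\frac{p^{3/2}}{\sqrt2\,h}\qquad\text{and}\qquad n=\frac{\sqrt{p^3\log p}}{h},
$$
respectively. Degree centrality cannot separate these two groups. For additive variance profiles, in contrast, it separates the groups at the optimal threshold.

Section 2 defines the network and gives the minimax rate. Section 3 presents the equivalence theorem, and Section 4 treats the detection of clusters. Section 5 has concluding remarks. Appendix A collects the assumptions and the published results that we use, and Appendix B contains the proofs.

## 2. Network and network-wide metrics

Let $\mathbf X=(X_1,\dots,X_p)$ be the predictors and $Y$ the response. The sample is $\mathcal D_n=\{(\mathbf x_t,y_t):t\le n\}$. Throughout,
$$
N=\binom p2,\qquad S=\binom n2 .
$$
In this section the observations are i.i.d. and $\mathbf X$ is uniform on $\{-1,1\}^p$.

### 2.1 ANOVA weights

**Definition 1.** The *implicit ANOVA network* has weighted adjacency matrix $W=(w_{ij})$, where $w_{ii}=0$ and
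$$
w_{ij}=\beta_{ij}^2,\qquad \beta_{ij}=\mathbb E[YX_iX_j]\qquad(i\ne j).
$$

Up to the common factor $\operatorname{Var}(Y)$, this is the population version of the weight $\mathrm{SS}_{ij}/\mathrm{TSS}$ of Park et al. (2024). The degree centrality of vertex $i$ is $D_i=\sum_jw_{ij}$. Their clustering coefficient equals $(\sum_jD_j-2D_i)/\{(p-1)(p-2)\}$, so it gives the same ranking of the vertices in reverse.

**Definition 2.** The *cut norm* of a $p\times p$ matrix $M$ is $\|M\|_\square=\max_{a,b\in\{-1,1\}^p}a'Mb$.

An error bound in this norm bounds the sum of the absolute errors of all degree centralities. It also bounds the error in the total weight between any two sets of predictors.

### 2.2 Estimating the network

An unbiased estimator of $w_{ij}$ is
$$
\hat w_{ij}=\frac1S\sum_{t<t'}y_ty_{t'}\,x_{ti}x_{tj}x_{t'i}x_{t'j}. \tag{1}
$$
Let $\mathrm{SS}_{ij}=n^{-1}(\sum_ty_tx_{ti}x_{tj})^2$ be the sum of squares of the interaction contrast. Then $\hat w_{ij}=(\mathrm{SS}_{ij}-n^{-1}\sum_ty_t^2)/(n-1)$. Write $\hat W=(\hat w_{ij})$, with zero diagonal, and $\hat D_i=\sum_j\hat w_{ij}$.

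**Theorem 1.** Let $\mathcal P$ be the class of laws satisfying (A1)–(A2), so that $\mathbf X$ is uniform and $Y$ is sub-exponential with parameter $L$. There are constants $c,C>0$ depending only on $L$ such that the following hold.

**[1]** If $n\ge p^{3/2}$, then
$$
\sup_{\mathcal P}\mathbb E\|\hat W-W\|_\square\le C\Big(\frac{p^{3/2}}n+\sqrt{\frac pn}\Big).
$$

**[2]** For all sufficiently large $p$, every $n$ and every estimator $\tilde W$,
$$
\sup_{\mathcal P}\mathbb E\|\tilde W-W\|_\square\ge c\min\Big\{1,\ \frac{p^{3/2}}n+\sqrt{\frac pn}\Big\}.
$$

Since $\|W\|_\square\le2\,\mathbb EY^2$, the zero matrix attains the rate in [2] when $n<p^{3/2}$.

## 3. A Gaussian equivalent of the regression sample

Theorem 1 identifies the scale of the problem. Exact limits require an account of all the information in the sample, and we give one in a general setting.

### 3.1 The random-effects model

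Let $P$ be any covariate distribution, and let $\phi(\mathbf x)$ be a finite vector of square-integrable features. An unknown parameter $\omega$, such as a partition of the predictors, has an arbitrary prior $\Pi$. The model is
$$
y_t=\phi(\mathbf x_t)'\beta+\sigma_\omega\epsilon_t,\qquad \beta\mid\omega\sim N(0,V_\omega). \tag{2}
$$
The variables $\mathbf x_t\sim P$ and $\epsilon_t\sim N(0,1)$ are independent of one another and of $(\omega,\beta)$. The vector $\beta$ is drawn once and shared by all observations.

The covariance kernel is $\Gamma_\omega(\mathbf x,\mathbf x')=\phi(\mathbf x)'V_\omega\phi(\mathbf x')$. These kernels lie in a finite-dimensional subspace $\mathcal H$ of $L^2(P\otimes P)$, whose norm we write as $\|\cdot\|$.

**Definition 3.** The *Gaussian experiment* at signal-to-noise ratio $s$ observes
$$
T_s=\sqrt s\,\Gamma_\omega+\Xi,
$$
where $\Xi$ is an independent standard Gaussian vector in $\mathcal H$. For any observation $O$, put $\operatorname{mmse}(O)=\mathbb E\|\Gamma_\omega-\mathbb E[\Gamma_\omega\mid O]\|^2$.

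### 3.2 The equivalence theorem

Let $\kappa$ be an upper bound for the norms of the $\Gamma_\omega$ as integral operators on $L^2(P)$. For independent $\mathbf X,\mathbf X'\sim P$, set
$$
\tau=\mathbb E|\Gamma_\omega(\mathbf X,\mathbf X')|^3,\qquad
\eta=\mathbb E\{\Gamma_\omega(\mathbf X,\mathbf X)+\sigma_\omega^2-1\}^2,
$$
and
$$
\varepsilon_n=n(n\kappa)^{3/2}+n^2\tau+n\eta .
$$

**Theorem 2.** Assume model (2) and (R1)–(R2): the kernels are bounded by $L$, the noise variances lie in $[1/L,L]$, and $n\kappa\le1$. There is a constant $C$, depending only on $L$, such that the following hold for every $P$, $\phi$ and $\Pi$.

**[1]** The mutual informations satisfy
$$
\big|I(\omega;\mathcal D_n)-I(\omega;T_S)\big|\le C\varepsilon_n,\qquad S=\binom n2 .
$$

**[2]** If $1\le m<n$ and $s_0=S-\binom m2$, then
$$
\operatorname{mmse}(T_{S+s_0})-\frac{C\varepsilon_n}{s_0}\le\operatorname{mmse}(\mathcal D_n)\le\operatorname{mmse}(T_{S-s_0})+\frac{C\varepsilon_n}{s_0}.
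$$

**[3]** The best predictor of $y_{n+1}$ from $\mathcal D_n$, $\mathbf x_{n+1}$ and $\omega$ explains a variance of at most $L^2n\kappa$.

The information in $T_S$ can be as large as order $n^2\kappa$. The first term of $\varepsilon_n$ is smaller than this by the factor $\sqrt{n\kappa}$. The second term accounts for strongly correlated pairs of responses, and the third for information in the variance of a single response. Neither the number of features nor the entropy of the prior appears.

### 3.3 Examples

In the first two examples, $\omega=v=(v_{ij})$ has any prior on $[0,L/N]^N$. The noise variance lies in $[1/L,L]$, and the response is standardized in the sense that $\mathbb E\{\operatorname{Var}(Y\mid v)-1\}^2=O(1/p)$.

**Example 1 (categorical predictors).** The factors are independent. Each has $r$ levels, of probability at least $1/L$. The features of edge $ij$ are the $(r-1)^2$ products of orthonormal contrasts of $X_i$ and $X_j$. Their coefficients are independent with variance $v_{ij}/(r-1)^2$, so $v_{ij}$ is the expected interaction variance. The Gaussian experiment is
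$$
T_{ij}=\frac{\sqrt S}{r-1}\,v_{ij}+\xi_{ij},\qquad \xi_{ij}\ \text{i.i.d. }N(0,1),\quad i<j. \tag{3}
$$

**Example 2 (dependent predictors).** The predictors are centered and bounded. They form independent blocks of bounded size, with arbitrary dependence inside a block. Take $\phi_{ij}(\mathbf x)=x_ix_j-\mathbb EX_iX_j$ and $V_\omega=\operatorname{diag}(v)$, and put $\Phi=\mathbb E\phi\phi'$. The Gaussian experiment is $\sqrt S\,(\Phi\circ\Phi)^{1/2}v+\xi$, where $\circ$ is the entrywise product. Squared correlations enter LD score regression in the same way (Bulik-Sullivan et al. 2015).

We bound $\varepsilon_n$ in both examples at once, treating each factor of Example 1 as a block.

- Features attached to different sets of blocks are orthogonal, and each set carries boundedly many bounded features. Hence $\kappa=O(p^{-2})$.
- A term in the expansion of $\mathbb E\Gamma_\omega(\mathbf X,\mathbf X')^4$ vanishes if some block occurs in exactly one of its four factors. This leaves $O(p^4)$ terms of size $O(p^{-8})$, so $\tau=O(p^{-3})$.
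- Changing one block changes $\Gamma_\omega(\mathbf x,\mathbf x)$ by $O(1/p)$. The Efron–Stein inequality gives $\eta=O(1/p)$.

Consequently,
$$
\varepsilon_n=O(p^{3/4})\qquad\text{when }n=O(p^{3/2}). \tag{4}
$$
This is negligible beside the entropy of a partition into a few groups, which has order $p$.

**Example 3 (higher-order interactions).** Let $\mathbf X$ be uniform on $\{-1,1\}^p$, and let the features be all products of $d\ge2$ distinct coordinates. Give them independent coefficients with variances $v_e=O(p^{-d})$. Suppose that $\operatorname{Var}(Y\mid v)=1$ and that the noise variance is at least $1/L$. Then $\kappa=O(p^{-d})$ and $\eta=0$, and hypercontractivity gives $\tau=O(p^{-3d/2})$. At $n\asymp p^{(d+1)/2}$, the sample carries the same information as the noisy hypergraph $(\sqrt S\,v_e+\xi_e)_e$, up to $O(p^{(5-d)/4})=o(p)$.

## 4. Detection of clusters

### 4.1 Definition of the clusters

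**Definition 4.** In the *interaction block model*, the labels $z_1,\dots,z_p\in\{1,\dots,K\}$ are i.i.d. with law $\pi$, the predictors are uniform on $\{-1,1\}^p$, and
$$
y_t=\sum_{i<j}\beta_{ij}x_{ti}x_{tj}+\sigma\epsilon_t .
$$
Given $z$, the $\beta_{ij}$ are independent $N(0,v_{ij})$ with $v_{ij}=B_{z_iz_j}/N$. The errors are standard normal, and $\sigma^2=1-\pi'B\pi>0$. The clusters are the level sets of $z$.

Unsupervised methods cannot find these clusters, because the law of the predictors does not depend on $z$. Single edges cannot be estimated when $n=o(p^2)$. Indeed, revealing all the other coefficients leaves a normal mean problem for $\beta_{ij}$, so
$$
I(\beta_{ij};\mathcal D_n\mid z)\le\frac{nv_{ij}}{2\sigma^2}=O(n/p^2).
$$
By Theorem 2[3], the predictable variance is also $O(n/p^2)$. Both quantities tend to zero at the sample sizes considered below.

### 4.2 Partial recovery

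Our next result gives the Bayes risk for two symmetric groups. It allows any fixed number of levels. For $\Lambda>0$, let $q(\Lambda)$ be the largest solution of
$$
q=\mathbb E\tanh(\Lambda q+\sqrt{\Lambda q}\,\xi),\qquad \xi\sim N(0,1).
$$

**Theorem 3.** In Example 1, let the $z_i$ be independent uniform signs. Let $v_{ij}=(h+\theta z_iz_j)/N$ and $\sigma^2=1-h$, where $0<|\theta|\le h<1$ are fixed. If $n/p^{3/2}\to\gamma\in(0,\infty)$, then
$$
\frac1N\sum_{i<j}\mathbb E\big(z_iz_j-\mathbb E[z_iz_j\mid\mathcal D_n]\big)^2\longrightarrow1-q(\Lambda)^2,
\qquad\Lambda=\frac{2\gamma^2\theta^2}{(r-1)^2}.
$$
The limit is below the trivial risk $1$ if and only if $\gamma>(r-1)/(\sqrt2\,|\theta|)$.

### 4.3 Exact recovery

We return to Definition 4. The following algorithm needs $K$, but not $B$, $\pi$ or $\sigma$. Its first stage uses Grothendieck's inequality, an idea of Guédon and Vershynin (2016). The vertex-by-vertex second stage is familiar from community detection (Abbe and Sandon 2015).

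**Algorithm 1 (clustering by weighted degrees toward each group).**

**Step 1.** Put $n_1=\lceil n(\log p)^{-1/4}\rceil$. Compute (1) from the first $n_1$ observations and from the remaining ones, obtaining $\hat W^{(1)}$ and $\hat W^{(2)}$.

**Step 2.** Let $\hat V$ minimize $\|N\hat W^{(1)}-M\|_F^2$, to within $1$, over matrices with entries $M_{ij}=\langle a_i,b_j\rangle$, where $\|a_i\|^2,\|b_j\|^2\le(\log p)^{1/8}$. This is a semidefinite program.

**Step 3.** Choose $K$ rows of $\hat V$ as centers, minimizing the sum of squared distances from the rows to their nearest centers. Let $\tilde z$ be the resulting labels. Let $\hat B_{ab}$ be the average of $\hat V_{ij}$ over $\tilde z_i=a$ and $\tilde z_j=b$.

**Step 4.** Output $\hat z_i=\arg\min_a\sum_{j\ne i}\big(N\hat w^{(2)}_{ij}-\hat B_{a\tilde z_j}\big)^2$.

For fixed $K$, the running time is polynomial. Define
$$
\Delta_{ab}=\sum_c\pi_c(B_{ac}-B_{bc})^2,\qquad\Delta=\min_{a\ne b}\Delta_{ab}.
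$$

**Theorem 4.** Assume the interaction block model with fixed parameters, as in (B1), and let $n/\sqrt{p^3\log p}\to\gamma\in(0,\infty)$.

**[1]** If $\gamma^2\Delta>4$, Algorithm 1 recovers all $K$ clusters exactly with probability tending to one.

**[2]** If $\gamma^2\Delta<4$, every procedure does so with probability tending to zero.

### 4.4 Clustering by degree centrality

Say that the degrees *separate* the clusters if the $K$ intervals $[\min_{z_i=a}\hat D_i,\ \max_{z_i=a}\hat D_i]$ are disjoint. This is necessary for the success of any rule that cuts the degree ranking into consecutive pieces. The sequential tests of Park et al. (2024), run with a common standard error, form such a rule. Put
$$
\bar B_a=\sum_c\pi_cB_{ac},\qquad\Delta_D=\min_{a\ne b}(\bar B_a-\bar B_b)^2 .
$$

**Theorem 5.** Under the assumptions of Theorem 4, the probability that the degrees separate the clusters tends to one if $\gamma^2\Delta_D>4$, and to zero if $\gamma^2\Delta_D<4$.

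Jensen's inequality gives $\Delta_D\le\Delta$. Separation by degrees therefore needs $\sqrt{\Delta/\Delta_D}$ times the optimal sample size. Nothing is lost when $B_{ab}=c_a+c_b$, which is also the additive form of the weight function $f_1$ of Park et al. When two groups have the same expected degree, the degrees fail for every $\gamma$.

## 5. Concluding remarks

In the dense interaction models studied here, groups can be found long before the regression can be fitted. Theorem 2 explains this: at such sample sizes, each pair of observations contributes one Gaussian observation of the kernel.

The results have the following limits. The equivalence concerns mutual information and quadratic Bayes risk, and we do not claim equivalence in the sense of Le Cam. Theorems 2–5 assume Gaussian effects and errors. Theorems 1, 4 and 5 assume independent balanced two-level factors. We have not shown that a polynomial-time method attains the constant in Theorem 3.

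## Appendix A. Regularity conditions and assumptions

**Assumptions.**

- (A1) $\mathbf X$ is uniform on $\{-1,1\}^p$, with $p\ge2$.
- (A2) $\mathbb E\exp(|Y|/L)\le2$.
- (R1) $1/L\le\sigma_\omega^2\le L$ and $\Gamma_\omega(\mathbf x,\mathbf x)\le L$ for all $\omega$ and $\mathbf x$.
- (R2) $\|V_\omega^{1/2}\,\mathbb E[\phi\phi']\,V_\omega^{1/2}\|_{\rm op}\le\kappa$ for all $\omega$, and $n\kappa\le1$.
- (B1) $K\ge2$, $\pi$ and $B$ do not depend on $p$. Every $\pi_a$ is positive. The matrix $B$ is symmetric, with nonnegative entries and distinct rows, and $\pi'B\pi<1$.

**Published results used in the proofs.** We use the inequalities of Hoeffding, Bernstein and Fano, and the following facts.

**(T1) Hypercontractivity** (O'Donnell 2014). Let $Q$ be a polynomial of degree $d$ in independent uniform signs and standard normal variables. Then $\|Q\|_{L^k}\le(k-1)^{d/2}\|Q\|_{L^2}$ for $k\ge2$, and $\|Q\|_{L^2}\le C_d\|Q\|_{L^1}$.

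Write $Q\prec a$ if $\mathbb P(|Q|>p^{\epsilon}a)=O(p^{-k})$ for all $\epsilon,k>0$. For bounded degree, (T1) gives $Q\prec\|Q\|_{L^2}$. Polynomially many such bounds hold simultaneously.

**(T2) Donsker–Varadhan inequality** (Boucheron, Lugosi and Massart 2013). We have $\mathbb E_{\mathbb P}f\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$.

**(T3) Transportation inequality** (Talagrand 1996). A random vector $\mathbf y$ can be coupled with $\mathbf g\sim N(0,I)$ so that $\mathbb E\|\mathbf y-\mathbf g\|^2\le2\operatorname{KL}(\operatorname{law}(\mathbf y)\|N(0,I))$.

**(T4) I-MMSE relations** (Guo, Shamai and Verdú 2005; Payaró and Palomar 2009). For a bounded random vector $U$ and $T_s=\sqrt s\,U+\Xi$,
$$
\frac d{ds}I(U;T_s)=\tfrac12\,\mathbb E\operatorname{tr}\operatorname{Cov}(U\mid T_s),\qquad
\frac{d^2}{ds^2}I(U;T_s)=-\tfrac12\,\mathbb E\operatorname{tr}\{\operatorname{Cov}(U\mid T_s)^2\}.
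$$

**(T5) Spiked Wigner model** (Deshpande et al. 2017; Lelarge and Miolane 2019). Let $T_{ij}=\sqrt{\Lambda/p}\,z_iz_j+\xi_{ij}$ for $i<j$, with uniform signs $z_i$ and standard normal $\xi_{ij}$. Then $\mathbb E(z_1z_2-\mathbb E[z_1z_2\mid T])^2\to1-q(\Lambda)^2$. The function $q$ is continuous, and is positive exactly when $\Lambda>1$.

**(T6) Grothendieck's inequality** (see Guédon and Vershynin 2016). If $\|a_i\|,\|b_j\|\le1$, then $|\sum_{i,j}M_{ij}\langle a_i,b_j\rangle|\le2\|M\|_\square$.

**(T7) Freedman's inequality** (Freedman 1975), in truncated form. For martingale differences $d_t$,
$$
\mathbb P\Big(\sum_td_t\ge x,\ \sum_t\mathbb E[d_t^2\mid\text{past}]\le v,\ \max_td_t\le b\Big)\le\exp\Big(-\frac{x^2}{2(v+bx)}\Big).
$$

## Appendix B. Proofs

Constants $c,C$ may change from line to line. We identify a vector indexed by edges with a symmetric matrix having zero diagonal. For $u\in\mathbb R^N$, put $\Gamma_u(\mathbf x,\mathbf x')=\sum_{i<j}u_{ij}x_ix_jx_i'x_j'$. Let $G_u$ be the $n\times n$ matrix $(\Gamma_u(\mathbf x_t,\mathbf x_{t'}))$, and let $E_u$ be its off-diagonal part.

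### Proof of Theorem 1

**Proof of [1].** Let $\hat\beta$ and $\check\beta$ be the averages of $(y_tx_{ti}x_{tj})_{i<j}$ over two disjoint subsamples of size $\lfloor n/2\rfloor$. Then $\hat W$ is the average of $\hat\beta\circ\check\beta$ over permutations of the sample. By convexity, it suffices to bound the expected cut norm of
$$
\hat\beta\circ\check\beta-\beta\circ\beta=\check\beta\circ(\hat\beta-\beta)+\beta\circ(\check\beta-\beta).
$$
Bessel's inequality gives $\|\beta\|\le C$, and a variance calculation gives $\mathbb E\|\check\beta\|\le C(1+p/\sqrt n)$. Since the subsamples are independent, it remains to show that for every fixed $b\in\mathbb R^N$,
$$
\mathbb E\|b\circ(\hat\beta-\beta)\|_\square\le C\|b\|\sqrt{p/n}. \tag{5}
$$

The norm in (5) is a maximum of $4^p$ centered averages of variables $YQ(\mathbf X)$. Each $Q$ is a quadratic polynomial with $\|Q\|_{L^2}\le2\|b\|$ and $|Q|\le2\sqrt N\|b\|$. Put $\ell=4L\log n$. For integers $k\ge2$, (T1) gives
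$$
\mathbb E\big|Y\mathbf 1_{\{|Y|\le\ell\}}Q\big|^k\le\ell^{k-2}\|Y\|_{L^4}^2\|Q\|_{L^{2k}}^k\le k!\,C\|b\|^2(C\ell\|b\|)^{k-2}.
$$
By Bernstein's inequality and a union bound, the truncated variables contribute at most $C\|b\|(\sqrt{p/n}+\ell p/n)$. Since $n\ge p^{3/2}$, we have $\ell\sqrt{p/n}\le\ell n^{-1/6}\le C$. The remainder contributes at most
$$
4\sqrt N\|b\|\,\mathbb E|Y|\mathbf 1_{\{|Y|>\ell\}}\le C\|b\|\,p\,n^{-2}.
$$
This proves (5).

**Proof of [2].** Rescaling $Y$ rescales $W$, so it suffices to treat one absolute value of $L$. We use two families.

*First family.* Choose $\mathcal Z\subset\{-1,1\}^p$ with $\log|\mathcal Z|\ge cp$ and $|z'\tilde z|\le p/2$ for distinct members. Put
$$
\theta=c_1\min(1,p^{3/2}/n),\qquad v^z_{ij}=\frac{1+\theta z_iz_j}{4N}.
$$
Draw independent $\beta_{ij}\sim N(0,v^z_{ij})$. Let $Y$ be $\sum_{i<j}\beta_{ij}X_iX_j$ plus normal noise of variance $1-\sum_{i<j}v^z_{ij}\ge1/2$.

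Given $z$ and the design, the responses are normal with covariance $\Sigma_z\succeq I/2$. Let $\Sigma_0$ be the covariance for $\theta=0$. Then $\Sigma_z-\Sigma_0=E_u$ with $u_{ij}=\theta z_iz_j/(4N)$. The symmetrized divergence between the two normal laws is
$$
\tfrac12\operatorname{tr}(\Sigma_0^{-1}E_u\Sigma_z^{-1}E_u)\le2\|E_u\|_F^2 .
$$
Its expectation is at most $2n^2\|u\|^2\le c_1^2p$. For small $c_1$, Fano's inequality shows that a uniform $z\in\mathcal Z$ cannot be identified with probability above $1/2$.

Distinct members satisfy
$$
\|v^z-v^{\tilde z}\|_\square\ge\frac{\theta\{p^2-(z'\tilde z)^2\}}{4N}\ge\frac{3\theta}8 .
$$
Bernstein's inequality and a union bound give $\|W-v^z\|_\square\le Cp^{-1/2}$ with probability $1-o(1)$. On this event $\|\beta\|\le1$, so by (T1) the law given $(z,\beta)$ satisfies (A2) with an absolute $L$.

Suppose $n\le c_2p^2$ with $c_2$ small, so that $Cp^{-1/2}\le\theta/16$. On the same event, an estimate within $\theta/8$ of $W$ identifies $z$. The minimax risk is therefore at least $c\theta$ for such $n$.

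*Second family.* Put $k=\lfloor p/2\rfloor$ and $\theta=c_1\min(1,\sqrt{p/n})$, and let
$$
Y=\sum_{l\le k}\frac{1+\theta z_l}{2\sqrt k}X_{2l-1}X_{2l}+\epsilon,\qquad\epsilon\sim N(0,1).
$$
Let $z$ range over $e^{ck}$ sign vectors at mutual Hamming distance at least $k/8$. The networks are at least $\theta/4$ apart in cut norm. The divergence of the sample from the case $\theta=0$ is $n\theta^2/8$. Fano's inequality gives risk at least $c\theta$, for every $n$.

When $n>c_2p^2$, we have $p^{3/2}/n\le C\sqrt{p/n}$. The two bounds together prove [2]. ∎

### Proof of Theorem 2

We exchange the observations, one at a time, for signal strength in the Gaussian experiment. The use of information increments is in the spirit of Reeves and Pfister (2019). We begin with a scalar lemma, whose test function is borrowed from Catoni (2012).

**Lemma 1.** Let $y=\mu+\sqrt{1+\zeta}\,\xi$, where $\xi\sim N(0,1)$ is independent of $(\mu,\zeta)$ and $1/L\le1+\zeta\le2L$. Then
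$$
\big|I(\mu,\zeta;y)-\tfrac12\operatorname{Var}(\mu)\big|\le C\,\mathbb E(|\mu|^3+\mu^6+\zeta^2).
$$

*Proof.* Centering $\mu$ increases its absolute moments by at most a constant factor, so assume $\mathbb E\mu=0$. For the upper bound,
$$
I(\mu,\zeta;y)\le\mathbb E\operatorname{KL}\big(N(\mu,1+\zeta)\,\|\,N(0,1)\big)\le\tfrac12\mathbb E\mu^2+C\,\mathbb E\zeta^2.
$$
For the lower bound, let $f(x)=\log(1+x+x^2/2)$. Then $|f(x)-x|\le C|x|^3$ on $\mathbb R$. With $\mu^*$ an independent copy of $\mu$, (T2) gives
$$
\begin{aligned}
I(\mu,\zeta;y)&\ge\mathbb Ef(\mu y)-\log\mathbb Ee^{f(\mu^*y)}\\
&\ge\mathbb E\mu^2-C\,\mathbb E|\mu y|^3-\tfrac12\mathbb E\mu^2\,(1+\mathbb E\zeta+\mathbb E\mu^2).
\end{aligned}
$$
Now use $\mathbb E|\mu y|^3\le C\,\mathbb E(|\mu|^3+\mu^6)$ and $(\mathbb E\mu^2)^2\le\mathbb E(|\mu|^3+\mu^6)$. ∎

**Notation and preliminary bounds.** Put $\lambda=n\kappa\le1$ and $\rho=\lambda^{3/2}+n\tau+\eta$, so that $\varepsilon_n=n\rho$. We will repeatedly use
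$$
\lambda\sqrt{\lambda+\eta}+\lambda(\lambda+\eta)\le C\rho. \tag{6}
$$

Write $\Gamma=\Gamma_\omega$, and let $\Gamma^{[k]}$ be the kernel of its $k$th operator power. By (R2), $\kappa\Gamma-\Gamma^{[2]}$ is a positive semidefinite kernel. With (R1), this gives
$$
\Gamma^{[2]}(\mathbf x,\mathbf x)\le L\kappa,\qquad\|\Gamma\|^2\le L\kappa,\qquad\operatorname{tr}\Gamma^{[4]}\le L\kappa^3. \tag{7}
$$

Define $\mathcal I(m,s)=I(\omega;\mathcal D_m,T_s)$ and $\mathcal R(m,s)=\operatorname{mmse}(\mathcal D_m,T_s)$. The central claim is that, for $0\le m<n$ and $0\le s\le n^2$,
$$
\mathcal I(m+1,s)-\mathcal I(m,s)=\frac m2\,\mathcal R(m,s)+O(\rho). \tag{8}
$$

Fix such $m$ and $s$. Let $\mathcal F$ be generated by $(\mathcal D_m,T_s)$, and let $\mathbb X=(\mathbf x_1,\dots,\mathbf x_m)$. Given $\omega$ and $\mathbb X$, the vector $\mathbf y=(y_1,\dots,y_m)'$ is $N(0,\Sigma)$, where $\Sigma=I+M\succeq I/L$. The off-diagonal entries of $M$ are $\Gamma(\mathbf x_t,\mathbf x_{t'})$. Its diagonal entries are $\delta(\mathbf x_t)$, where $\delta(\mathbf x)=\Gamma(\mathbf x,\mathbf x)+\sigma_\omega^2-1$. By (7),
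$$
\mathbb E\|M\|_F^2\le Cn(\lambda+\eta). \tag{9}
$$

Since $x-\log(1+x)\le Cx^2$ for $x\ge1/L-1$,
$$
I(\omega;\mathcal D_m)+\mathbb E\operatorname{KL}\big(\operatorname{law}(\mathbf y\mid\mathbb X)\,\|\,N(0,I)\big)
=\mathbb E\operatorname{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)\le C\,\mathbb E\|M\|_F^2 .
$$
Also $I(\omega;T_s\mid\mathcal D_m)\le sL\kappa/2$. Therefore
$$
\mathcal I(m,s)+\mathbb E\operatorname{KL}\big(\operatorname{law}(\mathbf y\mid\mathbb X)\,\|\,N(0,I)\big)\le Cn(\lambda+\eta). \tag{10}
$$

**Step 1: the information in one observation.** Let $\mathbf x=\mathbf x_{m+1}$ and $\mathbf k=(\Gamma(\mathbf x,\mathbf x_t))_{t\le m}$. Given $\omega$, $\mathcal F$ and $\mathbf x$, the new response is $N(\mu,1+\zeta)$, where
$$
\mu=\mathbf k'\Sigma^{-1}\mathbf y,\qquad\zeta=\delta(\mathbf x)-\nu,\qquad\nu=\mathbf k'\Sigma^{-1}\mathbf k .
$$
The conditional variance is at least $\sigma_\omega^2$. Hence $1/L\le1+\zeta\le2L$ and $0\le\nu\le L\min(1,\|\mathbf k\|^2)$.

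Given $\omega$ and all the covariates, $\mu\sim N(0,\nu)$. By (7),
$$
\mathbb E\mu^2=\mathbb E\nu\le L^2\lambda. \tag{11}
$$
The same calculation with $m=n$ proves part [3].

Given $\omega$ and $\mathbf x$, the entries of $\mathbf k$ are independent. Let $\mathbf k_{-t}$ omit entry $t$. From $\|\mathbf k\|^3\le\sum_tk_t^2(|k_t|+\|\mathbf k_{-t}\|)$ and (7), we obtain
$$
\mathbb E\|\mathbf k\|^3\le n\tau+(L\lambda)^{3/2}.
$$
As $\nu$ is bounded, it follows that $\mathbb E(|\mu|^3+\mu^6+\zeta^2)\le C(\mathbb E\nu^{3/2}+\eta)\le C\rho$.

The covariate $\mathbf x$ is independent of $(\omega,\mathcal F)$. Applying Lemma 1 conditionally on $(\mathcal F,\mathbf x)$ gives
$$
\mathcal I(m+1,s)-\mathcal I(m,s)=\tfrac12\,\mathbb E\operatorname{Var}(\mu\mid\mathcal F,\mathbf x)+O(\rho). \tag{12}
$$

**Step 2: removing the inverse.** Put $\tilde\mu=\mathbf k'\mathbf y$. Then $\tilde\mu-\mu=\mathbf k'M\Sigma^{-1}\mathbf y$, so $\mathbb E(\tilde\mu-\mu)^2\le L\,\mathbb E\|M\mathbf k\|^2$.

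Split $M$ into its diagonal part $M^{\rm d}$ and its off-diagonal part $M^{\rm o}$. By (7), $\mathbb E\|M^{\rm d}\mathbf k\|^2\le L\lambda\eta$. Next,
$$
\|M^{\rm o}\mathbf k\|^2=\sum_t\sum_{u,u'\ne t}\Gamma(\mathbf x_t,\mathbf x_u)\Gamma(\mathbf x_u,\mathbf x)\Gamma(\mathbf x,\mathbf x_{u'})\Gamma(\mathbf x_{u'},\mathbf x_t).
$$
A term with $u=u'$ has mean $\mathbb E\,\Gamma^{[2]}(\mathbf X,\mathbf X)^2\le L^2\kappa^2$. A term with $u\ne u'$ has mean $\mathbb E\operatorname{tr}\Gamma^{[4]}\le L\kappa^3$. Thus
$$
\mathbb E(\tilde\mu-\mu)^2\le C\lambda(\lambda+\eta).
$$
By the Cauchy–Schwarz inequality, (11) and (6), equation (12) remains valid with $\tilde\mu$ in place of $\mu$.

**Step 3: separating the posterior from the data.** Let $\omega_1,\omega_2$ be conditionally independent draws from the posterior given $\mathcal F$. Subscripts $1$ and $2$ denote the corresponding kernels and matrices. Put
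$$
J=\Gamma_1-\Gamma_2,\qquad H=\big(J^{[2]}(\mathbf x_t,\mathbf x_{t'})\big)_{t,t'\le m}.
$$
Integrating over $\mathbf x$ shows that
$$
2\,\mathbb E\operatorname{Var}(\tilde\mu\mid\mathcal F,\mathbf x)=\mathbb E\,\mathbf y'H\mathbf y,\qquad 2\,\mathcal R(m,s)=\mathbb E\|J\|^2 .
$$
Hence (8) will follow from
$$
\mathbb E\,\mathbf y'H\mathbf y=m\,\mathbb E\|J\|^2+O(\rho). \tag{13}
$$
The difficulty is that $J$ depends on both $\mathbb X$ and $\mathbf y$. We control this dependence through relative entropy.

As positive semidefinite kernels, $J^{[2]}\preceq2\Gamma_1^{[2]}+2\Gamma_2^{[2]}\preceq2\kappa(\Gamma_1+\Gamma_2)$. Therefore
$$
0\preceq H\preceq2\kappa(\Sigma_1+\Sigma_2),\qquad0\le J^{[2]}(\mathbf x,\mathbf x)\le4L\kappa. \tag{14}
$$

Let $\mathbb P$ be the law of $(\omega_1,\omega_2,\mathbb X,\mathbf y)$, and let $\mathbb Q=\Pi\otimes\Pi\otimes P^{\otimes m}\otimes N(0,I)$. Given $\mathcal F$, the law of $(\omega_1,\omega_2)$ has expected divergence $2\,\mathcal I(m,s)$ from $\Pi\otimes\Pi$. Averaging over $T_s$ can only reduce this divergence. The chain rule and (10) thus give
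$$
\operatorname{KL}(\mathbb P\|\mathbb Q)\le Cn(\lambda+\eta). \tag{15}
$$

Under $\mathbb Q$, given $(\omega_1,\omega_2)$, the trace of $H$ is a sum of $m$ independent variables in $[0,4L\kappa]$, each with mean $\|J\|^2$. Apply (T2) to multiples of $\operatorname{tr}H-m\|J\|^2$, use Hoeffding's lemma, and optimize the multiplier. This yields
$$
\big|\mathbb E\operatorname{tr}H-m\,\mathbb E\|J\|^2\big|\le C\kappa\sqrt{n\operatorname{KL}(\mathbb P\|\mathbb Q)}\le C\lambda\sqrt{\lambda+\eta}. \tag{16}
$$

By the chain rule, (15) also bounds the expected divergence of $\operatorname{law}(\mathbf y\mid\omega_1,\omega_2,\mathbb X)$ from $N(0,I)$. Apply (T3) conditionally. We obtain $\mathbf g\sim N(0,I)$, independent of $(\omega_1,\omega_2,\mathbb X)$, such that $\mathbf e=\mathbf y-\mathbf g$ satisfies
$$
\mathbb E\|\mathbf e\|^2\le Cn(\lambda+\eta).
$$

For $j=1,2$, let $M_j^+$ be the spectral part of $M_j$ with eigenvalues above $1$. Then $\Sigma_j\preceq2I+M_j^+$. The triple $(\omega_j,\mathbb X,\mathbf y)$ has the same law as $(\omega,\mathbb X,\mathbf y)$, so
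$$
\mathbb E\,\mathbf y'M_j^+\mathbf y=\mathbb E\operatorname{tr}\{M_j^+(I+M_j)\}\le2\,\mathbb E\|M\|_F^2,
\qquad
\mathbb E\,\mathbf g'M_j^+\mathbf g=\mathbb E\operatorname{tr}M_j^+\le\mathbb E\|M\|_F^2 .
$$
Since $\mathbf e'M_j^+\mathbf e\le2\mathbf y'M_j^+\mathbf y+2\mathbf g'M_j^+\mathbf g$, equations (9) and (14) give
$$
\mathbb E\,\mathbf e'H\mathbf e\le C\lambda(\lambda+\eta).
$$
Moreover, $\mathbb E\,\mathbf g'H\mathbf g=\mathbb E\operatorname{tr}H\le4L\lambda$. The Cauchy–Schwarz inequality and (6) now give $|\mathbb E\,\mathbf y'H\mathbf y-\mathbb E\operatorname{tr}H|\le C\rho$. Together with (16), this proves (13), and hence (8).

**Step 4: interpolation.** Apply (T4) conditionally on $\mathcal D_m$. We have $\partial_s\mathcal I=\mathcal R/2$, and $|\partial_s^2\mathcal I|\le L^2\kappa^2$ by (7). Thus
$$
\mathcal I(m,s+m)-\mathcal I(m,s)=\frac m2\,\mathcal R(m,s)+O(\lambda^2).
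$$
Comparison with (8) gives $|\mathcal I(m+1,s)-\mathcal I(m,s+m)|\le C\rho$. By iteration,
$$
\Big|\mathcal I(m,s)-\mathcal I\Big(0,\,s+\binom m2\Big)\Big|\le C\varepsilon_n
\qquad\text{if }m\le n\text{ and }s+\binom m2\le n^2. \tag{17}
$$
The case $(m,s)=(n,0)$ is part [1].

For part [2], note that $\mathcal R$ is nonincreasing in both arguments. By (T4) and (17),
$$
\frac{s_0}2\mathcal R(n,0)\ge\mathcal I(n,s_0)-\mathcal I(n,0)\ge\mathcal I(0,S+s_0)-\mathcal I(0,S)-C\varepsilon_n\ge\frac{s_0}2\mathcal R(0,S+s_0)-C\varepsilon_n .
$$
For the other direction, sum (8) from $m$ to $n-1$ and use $\sum_{k=m}^{n-1}k=s_0$. With (17), this gives
$$
\frac{s_0}2\mathcal R(n,0)\le\mathcal I(0,S)-\mathcal I(0,S-s_0)+C\varepsilon_n\le\frac{s_0}2\mathcal R(0,S-s_0)+C\varepsilon_n .
$$
This completes the proof. ∎

### Proof of Theorem 3

Here $\operatorname{Var}(Y\mid z)-1=\theta N^{-1}\sum_{i<j}z_iz_j$, whose second moment is $\theta^2/N$. Hence (4) applies. For any observation $O$,
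$$
\operatorname{mmse}(O)=\frac{\theta^2}{(r-1)^2N}\cdot\frac1N\sum_{i<j}\mathbb E\big(z_iz_j-\mathbb E[z_iz_j\mid O]\big)^2 .
$$

Fix $\epsilon\in(0,1)$ and take $m=\lfloor n\sqrt{1-\epsilon}\rfloor$ in Theorem 2[2]. Then $s_0\sim\epsilon S$, and $\varepsilon_n/s_0=O(p^{-9/4})=o(1/N)$.

By (3), after a known constant is subtracted, $T_{S\pm s_0}$ is the model of (T5) with parameter
$$
\frac{p(S\pm s_0)\theta^2}{(r-1)^2N^2}\longrightarrow(1\pm\epsilon)\Lambda .
$$
Its risk is monotone in this parameter, and $q$ is continuous. So every limit point of the risk in the theorem lies between $1-q((1+\epsilon)\Lambda)^2$ and $1-q((1-\epsilon)\Lambda)^2$. Let $\epsilon\to0$. ∎

### Proof of Theorem 4

**Proof of [1].** Let $A$ be the symmetric matrix of the $\beta_{ij}$, and let $V=(B_{z_iz_j})_{i,j\le p}$. With probability tending to one, the cluster proportions are $\pi+o(1)$ and
$$
\begin{gathered}
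\|\beta\|^2+\sigma^2=1+o(1),\qquad\|A\|_{\rm op}\le Cp^{-1/2},\qquad\|NW-V\|_\square\le Cp^{3/2},\\
\max_i\sum_j(Nw_{ij})^2\le Cp,\qquad\max_{i,c}\Big|\sum_{j:\,z_j=c}(Nw_{ij}-B_{z_ic})\Big|=o(p).
\end{gathered}\tag{18}
$$
The operator norm bound is the standard one for independent Gaussian entries. The cut norm bound follows from Bernstein's inequality, and the other bounds follow from (T1).

Condition on such $(z,\beta)$. The observations are then i.i.d. and satisfy (A2) with a fixed $L$.

*The first stage.* Since $n_1\asymp p^{3/2}(\log p)^{1/4}$, Theorem 1 and (18) give
$$
\|N\hat W^{(1)}-V\|_\square=O_P\big(p^2(\log p)^{-1/4}\big).
$$
For large $p$, the matrix $V$ is feasible in Step 2. By near-optimality of $\hat V$ and (T6),
$$
\|\hat V-V\|_F^2\le2\langle N\hat W^{(1)}-V,\ \hat V-V\rangle+1\le C(\log p)^{1/8}\|N\hat W^{(1)}-V\|_\square+1=o_P(p^2).
$$

In Step 3, one admissible choice takes the most accurate row from each true cluster. Its cost is at most $4\|\hat V-V\|_F^2$. The chosen centers $\mathbf c_a$ therefore satisfy $\sum_i\|\mathbf c_{\tilde z_i}-V_{i\cdot}\|^2=o_P(p^2)$.

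Distinct rows of $V$ are at least $\sqrt{\Delta p/2}$ apart. For all but $o_P(p)$ indices, $\|\mathbf c_{\tilde z_i}-V_{i\cdot}\|$ is less than half this distance. Two such indices from different clusters must use different centers. There are $K$ clusters and $K$ centers, so after relabelling, $\tilde z$ differs from $z$ in $o_P(p)$ places. The Cauchy–Schwarz inequality then gives $\hat B=B+o_P(1)$.

*The second stage.* Condition also on a first subsample for which these conclusions hold. The second subsample has size $(1-o(1))n$, and we keep the symbols $n$ and $S$ for it.

Fix $i$, let $a=z_i$, and take $b\ne a$. Put $u_j=\hat B_{b\tilde z_j}-\hat B_{a\tilde z_j}$ for $j\ne i$. The $u_j$ are bounded, and $\|u\|^2=(\Delta_{ab}+o(1))p$. Step 4 can choose $b$ only if
$$
\sum_{j\ne i}u_j\big(N\hat w^{(2)}_{ij}-\hat B_{a\tilde z_j}\big)\ge\|u\|^2/2 .
$$
For each $c$, the vector $(\hat B_{c\tilde z_j})_j$ is within $o(\sqrt p)$ of $(B_{cz_j})_j$. By (18), $\sum_ju_j(Nw_{ij}-\hat B_{a\tilde z_j})=o(p)$, uniformly in $i$. An error therefore requires
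$$
S\sum_{j\ne i}u_j(\hat w^{(2)}_{ij}-w_{ij})\ge(1-o(1))\,x,\qquad x=\frac{S\|u\|^2}{2N}\asymp\frac{n^2}p. \tag{19}
$$

Let $U=\operatorname{diag}(u)$, $\beta_i=(\beta_{ij})_{j\ne i}$, $Z_t=(y_tx_{ti}x_{tj})_{j\ne i}-\beta_i$ and $R_t=Z_1+\dots+Z_t$. The left side of (19) equals
$$
(n-1)\,\beta_i'UR_n+\sum_td_t,\qquad d_t=Z_t'UR_{t-1}.
$$
The matrix $\mathbb E[Y^2\mathbf X\mathbf X']$ has diagonal entries $1+o(1)$ and off-diagonal entries $2(A^2)_{jk}$. Hence $\Omega=\operatorname{Cov}(Z_t)\preceq(1+o(1))I$. By (T1), the first term is $\prec n^{3/2}p^{-1/2}$, which is smaller than $x$ by a power of $p$.

The $d_t$ are martingale differences, with $d_t\prec\sqrt{np}$. Their conditional variances are at most $(1+o(1))\|UR_{t-1}\|^2$. We have $\mathbb E\|UR_t\|^2\le(1+o(1))\,t\|u\|^2$ and
$$
\operatorname{Var}\|UR_t\|^2\le t\,\mathbb E\|UZ_1\|^4+2t^2\operatorname{tr}\{(U^2\Omega)^2\}=O(np^2+n^2p).
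$$
By (T1), $\|UR_t\|^2-\mathbb E\|UR_t\|^2\prec n\sqrt p$. So the conditional variances sum to at most $(1+o(1))S\|u\|^2$, except with probability smaller than every power of $1/p$.

Now apply (T7) with increment bound $p^{1/10}\sqrt{np}$. This bound times $x$ is $o(S\|u\|^2)$. The probability of (19) is therefore at most
$$
\exp\Big\{-(1-o(1))\frac{S\|u\|^2}{8N^2}\Big\}=p^{-\gamma^2\Delta_{ab}/4+o(1)}.
$$
A union bound over $i$ and $b$ proves [1].

Part [2] and Theorem 5 rest on two lemmas. The first uses the comparison method of Chatterjee (2005) and Nourdin, Peccati and Viens (2014).

**Lemma 2.** Let $F_i$, $i\in\mathcal J$, be deterministic symmetric matrices, where $cp\le|\mathcal J|\le p$. Suppose that for some $d=d_p>0$,
$$
\max_{i,j}\big|\tfrac12\operatorname{tr}(F_iF_j)-d^2\mathbf 1_{\{i=j\}}\big|=o(d^2),\qquad\max_i\|F_i\|_{\rm op}\le d\,p^{-c}.
$$
Let $\mathbf g$ be standard normal and $U_i=\frac12(\mathbf g'F_i\mathbf g-\operatorname{tr}F_i)$. Then $\max_iU_i=(1+o_P(1))\,d\sqrt{2\log p}$.

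*Proof.* Scale so that $d=1$, and put $\Theta_{ij}=\frac12\mathbf g'F_iF_j\mathbf g$. Gaussian integration by parts gives $\mathbb E[U_if(U)]=\sum_j\mathbb E[\Theta_{ij}\partial_jf(U)]$ for smooth $f$ with bounded derivatives.

We have $\operatorname{Var}\Theta_{ij}\le C\|F_iF_j\|_F^2\le Cp^{-2c}$. By (T1), $e_p=\mathbb E\max_{i,j}|\Theta_{ij}-\mathbf 1_{\{i=j\}}|\to0$.

Let $Z$ be an independent standard normal vector indexed by $\mathcal J$. Differentiating $\mathbb Ef(\sqrt t\,U+\sqrt{1-t}\,Z)$ in $t$ gives
$$
|\mathbb Ef(U)-\mathbb Ef(Z)|\le\tfrac12\,e_p\sup_x\sum_{i,j}|\partial_{ij}f(x)|.
$$
Fix $b>0$ and a smooth compactly supported $\psi$, and take
$$
f(x)=\psi\Big(\frac1{b\log p}\log\sum_ie^{b\sqrt{\log p}\,x_i}\Big).
$$
The supremum above is bounded uniformly in $p$, so $\mathbb Ef(U)-\mathbb Ef(Z)\to0$. The argument of $\psi$ is within $1/b$ of $\max_ix_i/\sqrt{\log p}$. Since $\max_iZ_i/\sqrt{\log p}\to\sqrt2$ in probability, and $b$ and $\psi$ are arbitrary, the claim follows. ∎

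From now on, condition on labels $z$ whose cluster proportions are within $p^{-2/5}$ of $\pi$. This event has probability tending to one. We no longer condition on $\beta$. Given the design, $\mathbf y=\Sigma^{1/2}\mathbf g$ with $\mathbf g$ standard normal, where
$$
\Sigma=\sigma^2I+G_v=(1+O(p^{-2/5}))I+E_v .
$$

**Lemma 3.** For each $i$, let $u^i\in\mathbb R^N$ be a fixed vector supported on the edges at $i$, with entries $O(1/N)$. Let $F_i$ be either $\Sigma^{-1/2}G_{u^i}\Sigma^{-1/2}$ or $\Sigma^{1/2}E_{u^i}\Sigma^{1/2}$. Then, uniformly in $i$ and $j$,
$$
\|F_i\|_{\rm op}\prec p^{-1/8},\qquad
\tfrac12\operatorname{tr}(F_iF_j)-S\|u^i\|^2\mathbf 1_{\{i=j\}}\prec p^{-1/8},
$$
and $\tfrac12\operatorname{tr}(E_{u^i}\Sigma)-S\langle u^i,v\rangle\prec p^{-1}$.

*Proof.* The value $\Gamma_u(\mathbf x_t,\mathbf x_{t'})$ depends only on $\mathbf x_t\circ\mathbf x_{t'}$. These $S$ products are uniform and pairwise independent. By (T1),
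$$
\tfrac12\operatorname{tr}(E_uE_{u'})-S\langle u,u'\rangle\prec n\|u\|\|u'\|. \tag{20}
$$
Since $\|u^i\|=O(p^{-3/2})$ and $\|v\|=O(p^{-1})$, the last assertion follows.

Expand $\mathbb E\operatorname{tr}E_u^4$ over closed walks of length four. A walk with four distinct indices contributes $\sum_eu_e^4$. There are at most $2n^3$ other nonzero walks, and each contributes at most $C\|u\|^4$ by Hölder's inequality and (T1). The trace is a nonnegative polynomial of bounded degree, so
$$
\operatorname{tr}E_u^4\prec n^4\sum_eu_e^4+n^3\|u\|^4 .
$$
Also $G_{u^i}-E_{u^i}=O(1/p)\,I$, whose Frobenius norm is $\prec p^{-1/4}$. In Schatten norms, we conclude that
$$
\|\Sigma-I\|_4\prec p^{1/8},\qquad\|E_{u^i}\|_4+\|G_{u^i}\|_4\prec p^{-1/4}.
$$

Let $R=\Sigma^{\pm1/2}-I$. Since $\Sigma\succeq\sigma^2I$, a comparison of eigenvalues gives $\|R\|_4+\|R\|_8^2\le C\|\Sigma-I\|_4$. By Hölder's inequality, for any matrix $Q$,
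$$
\|(I+R)Q(I+R)-Q\|_F\le(2\|R\|_4+\|R\|_8^2)\,\|Q\|_4 .
$$
Hence $\|F_i-E_{u^i}\|_F\prec p^{-1/8}$, which gives the operator norm bound. The trace bound follows from (20), because $\|E_{u^i}\|_F\prec1$ and $S\langle u^i,u^j\rangle=O(n^2/N^2)$ for $i\ne j$. ∎

**Proof of [2].** Choose $a\ne b$ with $\Delta_{ab}=\Delta$. For each $i$ in cluster $a$, let $z^i$ be $z$ with label $i$ changed to $b$. This adds $G_{u^i}$ to $\Sigma$, where $u^i_{ij}=(B_{bz_j}-B_{az_j})/N$. Uniformly in $i$,
$$
S\|u^i\|^2=(1+o(1))\,d^2,\qquad d^2=2\gamma^2\Delta\log p .
$$

Put $F_i=\Sigma^{-1/2}G_{u^i}\Sigma^{-1/2}$ and $\tilde F_i=F_i(I+F_i)^{-1}$. The log-likelihood ratio of $z^i$ to $z$ is
$$
\tfrac12(\mathbf g'\tilde F_i\mathbf g-\operatorname{tr}\tilde F_i)+\tfrac12\operatorname{tr}\{\tilde F_i-\log(I+F_i)\}.
$$
Fix a design satisfying the bounds of Lemma 3. The second term is $-(\frac14+o(1))\operatorname{tr}F_i^2=-(\frac12+o(1))d^2$. Also $\|\tilde F_i-F_i\|_F\le2\|F_i\|_{\rm op}\|F_i\|_F$, so Lemma 2 applies to the $\tilde F_i$. The largest log-likelihood ratio is therefore
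$$
\big(2\gamma\sqrt\Delta-\gamma^2\Delta+o_P(1)\big)\log p .
$$
It tends to infinity when $\gamma^2\Delta<4$. The prior ratio $\pi_b/\pi_a$ is constant, so the posterior probability of the true label vector tends to zero in probability.

A reported partition corresponds to at most $K!$ label vectors. For any $\epsilon>0$, its probability of being correct is at most
$$
K!\,\epsilon+\mathbb P(\text{the true labels have posterior probability above }\epsilon)=K!\,\epsilon+o(1).
$$
This proves [2]. ∎

### Proof of Theorem 5

Let $u^i$ equal $1/N$ on the edges at $i$ and zero elsewhere. By (1),
$$
\frac SN\hat D_i=\tfrac12\mathbf y'E_{u^i}\mathbf y=\tfrac12\mathbf g'F_i\mathbf g,\qquad F_i=\Sigma^{1/2}E_{u^i}\Sigma^{1/2}.
$$
Lemma 3 gives $\frac12\operatorname{tr}F_i=(2\gamma^2\bar B_{z_i}+o_P(1))\log p$, uniformly in $i$. It also verifies the hypotheses of Lemma 2, with $d^2=2\gamma^2\log p$, on a set of designs whose probability tends to one.

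Apply Lemma 2 to $F_i$ and to $-F_i$ within cluster $a$. The largest and smallest values of $S\hat D_i/(N\log p)$ in that cluster converge in probability to $2\gamma^2\bar B_a\pm2\gamma$.

The limiting intervals of clusters $a$ and $b$ are disjoint if $\gamma|\bar B_a-\bar B_b|>2$. Their interiors overlap if $\gamma|\bar B_a-\bar B_b|<2$. Taking the minimum over $a\ne b$ completes the proof. ∎
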